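# A Rotating Shared Top-k Mask Can Hold Noisy Federated SGD at a Strict Saddle for Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharing one client's top-$k$ mask keeps both the uplink and the downlink of federated learning sparse. The hybrid gradient compression (HGC) framework uses this idea and guarantees small gradients. Its authors also report trapping at saddle points, which they counter by briefly relaxing the compression. We determine the worst case of this trapping for SGD with error feedback and a rotating mask leader. The setting has a constant sparsification ratio, isotropic uniform noise, and no quantization or momentum. We construct four clients whose objectives differ only by linear terms and whose masks make a strict saddle attracting. In dimension $d$, with negative curvature $-\lambda$ and any sufficiently small step size $\eta$, the expected escape time is $\Omega(e^{c\eta\lambda d})$. A round-robin mask of the same size escapes in time logarithmic in $d$. We prove an upper bound with the same order of exponent for locally quadratic saddles with coordinatewise bounded gradients. We also show that a burst of uncompressed rounds needs length $\ln(\eta\lambda d)/(2\ln(1+\eta\lambda))$, to leading order, to break the worst trap.

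## 1 Introduction

Communication limits the speed of federated learning (FL), and sparsification is a standard way to reduce it. When clients choose different coordinates, their sum loses its sparsity. ScaleCom [Chen *et al.*, 2020] avoids this by letting the clients take turns choosing one top-$k$ mask for everybody. HGC [Hu *et al.*, 2024] combines a mask borrowed from one client with error feedback, quantization and encoding.

Theorem 1 of Hu *et al.* bounds the average squared gradient by $O(1/\sqrt T)$ and describes this as convergence to a local optimum. A small gradient does not exclude a saddle point, and their Section 3.2 reports that sparsified training can get stuck at one. Their remedy is to lower the compression ratio for a short time. This raises two questions: 1) Can the guarantee be strengthened to include fast escape from saddle points? 2) How short can the relaxation be?

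Without compression, isotropic noise removes strict saddles quickly [Ge *et al.*, 2015; Jin *et al.*, 2021]. Error feedback only postpones gradient entries, so one might expect the same behavior under compression. We show that this fails. The mask depends on the noise, and it can postpone the noise selectively enough to create a restoring force.

We study the shared-mask and error-feedback core of HGC, with the leader rotation of ScaleCom. The ratio $k/d$ and the number of clients are constant, the noise is uniform on a cube, and $\eta\lambda$ is at most a small constant. Our contributions are as follows.

- We construct a smooth instance with bounded gradients on which the iterates stay at a strict saddle for $\Omega(e^{c\eta\lambda d})$ rounds. The instance does not depend on $\eta$, and the noise is additive, independent and isotropic.
- We show that the order $\eta\lambda d$ of the exponent is optimal for locally quadratic saddles with coordinatewise bounded gradients.
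- We extend both bounds to separated bursts of $\ell$ uncompressed rounds, aligned with the rotation. The exponent becomes $\Theta(\eta\lambda d(1+\eta\lambda)^{-2\ell})$, which gives the necessary burst length with its leading constant.
- With the step size $\eta\propto1/\sqrt T$ used by Hu *et al.*, escape from our instance needs a horizon of $\Theta(d^2/\log^2d)$ rounds. A round-robin mask needs $O(\log^2d)$.

Section 2 gives the setting and related work, and Section 3 builds the instance. Section 4 states the bounds, Section 5 compares masks, and Section 6 concludes. All proofs are in the appendices.

## 2 Backgrounds

There are $N$ clients with objectives $f_i:\mathbb R^d\to\mathbb R$, and $f=\frac1N\sum_if_i$. Client $i$ keeps an error buffer $e_i^t$, with $e_i^0=0$. Round $t=0,1,\dots$ performs

$$
g_i^t=e_i^t+\nabla f_i(x^t)+\xi_i^t,\qquad
x^{t+1}=x^t-\frac\eta N\sum_{i=1}^N\Pi_tg_i^t,\qquad
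e_i^{t+1}=g_i^t-\Pi_tg_i^t. \tag{1}
$$

The *leader* of round $t$ is client $(t\bmod N)+1$. The mask $\Pi_t$ keeps the $k$ coordinates on which the leader's vector $g_i^t$ is largest in absolute value. We call these coordinates *selected* and the others *left*. In an *uncompressed* round every coordinate is selected.

All entries of all noise vectors $\xi_i^t$ are independent and uniform on $[-s,s]$, where $s=\sigma/\sqrt d$. Thus $\|\xi_i^t\|\le\sigma$ and the covariance is a multiple of the identity. A bar denotes an average over clients, and $\mathcal F_t$ is the history before round $t$. A *strict saddle* is a stationary point whose Hessian has a negative eigenvalue.

**First-order guarantees.** Error feedback preserves the leading convergence rate of SGD under contractive compression [Stich *et al.*, 2018; Karimireddy *et al.*, 2019]. We use the virtual iterate $x^t-\eta\bar e^t$ from these analyses. The lower bounds of Huang *et al.* [2022] and Tyurin [2025] concern the time needed to make the gradient small, and they use random sparsifiers.

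**Saddle points under compression.** The closest work is by Avdiukhin and Yaroslavtsev [2021]. For general contractive compressors, they prove second-order convergence using buffer resets and a step size $\tilde O(1/d)$. For linear compressors and Lipschitz stochastic gradients, they remove this factor of $d$. Chen *et al.* [2023] treat heterogeneous clients with a modified feedback scheme and an injected perturbation whose radius grows like $\sqrt d$, up to logarithms. Both works give upper bounds. To our knowledge, no earlier result shows that a standard data-dependent mask actually forces such a dependence on dimension. Table 1 summarizes the comparison.

| Work | Compression | Result on saddle points |
|---|---|---|
| Hu *et al.* [2024] | shared mask | trapping observed empirically |
| Avdiukhin and Yaroslavtsev [2021] | linear | fast escape |
| Avdiukhin and Yaroslavtsev [2021] | contractive, with resets | fast escape if $\eta=\tilde O(1/d)$ |
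| Chen *et al.* [2023] | contractive, modified feedback | fast escape with a large perturbation |
| This paper | rotating shared top-$k$ | worst-case exponent $\Theta(\eta\lambda d)$ |

Table 1: Saddle-point results at a constant compression ratio.

**Other traps.** Noiseless gradient descent can spend exponential time passing a sequence of saddles [Du *et al.*, 2017]. Multiplicative noise can stabilize a local maximum [Ziyin *et al.*, 2022]. Bounded noise can fail to dislodge subgradient descent on a nonsmooth function [Li and Hu, 2026]. Our objective is smooth and locally quadratic, and the noise is additive. The mechanism borrows from periodic act-and-wait control [Insperger, 2006], in which the feedback applied differs between parts of a cycle.

## 3 The Hard Instance

Fix a multiple $N$ of four and $\delta\in(0,1/2]$, and let $\delta d\le k\le(1-\delta)d$. *Period* $p$ consists of rounds $4p,\dots,4p+3$, which we call *phases* 1 to 4.

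### 3.1 Construction

Set

$$
\mu=160(96N)^2,\qquad n=\Big\lfloor\frac{\delta d}{3\mu}\Big\rfloor,\qquad m=\mu n,\qquad \tau=1800\lceil3/\delta\rceil,
$$

with $d$ large enough that $n\ge1$. Table 2 divides the coordinates into pools and defines vectors $b_1,\dots,b_4$ that sum to zero. We extend them by $b_{i+4}=b_i$, and write $S=S^+\cup S^-$, $A=A^+\cup A^-$ and $B=B^+\cup B^-$.

| Pool | Size | $b_1/s$ | $b_2/s$ | $b_3/s$ | $b_4/s$ |
|---|---|---|---|---|---|
| $S^+$ | $m$ | $\tau$ | $2\tau/3$ | $0$ | $-5\tau/3$ |
| $S^-$ | $m$ | $\tau$ | $2\tau$ | $0$ | $-3\tau$ |
| $A^\pm$ | $n$ each | $0$ | $2\tau/5$ | $-7\tau/5\mp\frac12$ | $\tau\pm\frac12$ |
| $B^\pm$ | $n$ each | $-7\tau/5\mp\frac12$ | $\tau\pm\frac12$ | $0$ | $2\tau/5$ |
| $Q$ | $2n$ | $2\tau/3$ | $-2\tau/3$ | $0$ | $0$ |
| $P_1$ | $m-2n$ | $2\tau$ | $0$ | $-2\tau$ | $0$ |
| $P_2$ | $m/2$ | $0$ | $2\tau$ | $-2\tau$ | $0$ |
| $F$ | $k-2m-2n$ | $2\tau-10$ | $2\tau$ | $10$ | $-4\tau$ |
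| $I$ | $d-k-\frac32m-2n$ | $-10$ | $0$ | $10$ | $0$ |

Table 2: The linear terms of the clients.

Let $\alpha=1/(2\sqrt m)$ and $w=1/\sqrt{40n}$. Let $u$ equal $\pm\alpha$ on $S^\pm$, $\pm w$ on $A^\pm$, $\pm3w$ on $B^\pm$, and zero elsewhere. Then

$$
\|u\|=1,\qquad \alpha mw=96N. \tag{2}
$$

Fix a smooth function $\psi$ with $\psi(y)=-y^2/2$ on $[-1,1]$, $|\psi'|\le2$, and $\psi'=0$ outside $[-2,2]$. Define

$$
r=\frac{s}{24\lambda w},\qquad f(x)=\lambda r^2\,\psi\Big(\frac{\langle u,x\rangle}{r}\Big),\qquad f_i(x)=f(x)+\langle b_i,x\rangle. \tag{3}
$$

We have $f(x)=-\frac\lambda2\langle u,x\rangle^2$ on the slab $|\langle u,x\rangle|\le r$, and $\|\nabla f\|_\infty\le s/4$ everywhere. Since $r=\Theta(\sigma/\lambda)$, the range of $f$ and the Lipschitz constants of its gradient and Hessian are bounded independently of $d$.

### 3.2 Mechanism

Throughout the paper we write

$$
a=\eta\lambda,\qquad y_t=\frac{\langle u,x^t\rangle}{\eta s},\qquad z_t=y_t-\frac{\langle u,\bar e^t\rangle}{s},\qquad \nu_t=\frac{\langle u,\bar\xi^t\rangle}{s}.
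$$

Whenever $x^t$ lies in the slab, (1) gives

$$
z_{t+1}=z_t+ay_t-\nu_t. \tag{4}
$$

Without compression $y_t=z_t$, and (4) is unstable. We describe informally how the masks change this.

**Measurement.** In phase 1, the pools $S^+$ and $S^-$ compete for the last places in the mask. The gradient tilts this competition in proportion to $ay_t$.

**Storage.** A coordinate that is left is older, and so has a larger buffer, in later rounds. Phases 2 and 4 use these age differences to pass an integer $q$ between $A$ and $B$, adding each new measurement to it. The pool $Q$ initializes this counter, and the remaining pools fill the mask.

**Feedback.** The coordinates left in $A$ and $B$ are those on which the leader drew low noise. Their buffers therefore carry a bias proportional to $q$. With $v=wq/(2N)$, this makes $y\approx z-v$ in phases 1 and 2, and $y\approx z-3v$ in phases 3 and 4. One period approximately multiplies $(z,v)^\top$ by $\mathrm{Id}+a\Gamma$, where

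$$
\Gamma=\begin{pmatrix}4&-8\\24&-24\end{pmatrix}. \tag{5}
$$

The eigenvalues of $\Gamma$ are $-8$ and $-12$, so the saddle attracts.

## 4 Analysis

We first describe the masks exactly and then bound the escape time. The two lemmas are proved in Appendix A, and the theorems in Appendices B and C.

### 4.1 Selection of the Mask

Let $D_p$ be the number of coordinates of $S^+$ left in phase 1 of period $p$, minus the corresponding number for $S^-$. Put $q_0=0$ and $q_{p+1}=q_p+D_p/2$.

**Lemma 1** (Structure of the masks)**.** *Run (1) on the instance (3), with every round compressed. In any round before which all determined values $q_p$ satisfy $|q_p|\le n$, the mask acts on $S\cup A\cup B$ as follows.*

| Phase of period $p$ | Contested pool | Number left in it | Other selected coordinates of $S\cup A\cup B$ |
|---|---|---|---|
| 1 | $S$ | $m$, or $m-2n$ if $p=0$ | $B$ |
| 2 | $B$ | $n+q_{p+1}$ | $S^-$; the part of $S^+$ left in phase 1; the part of $A$ left in the previous phase 4 (none if $p=0$) |
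| 3 | none | | $A$ |
| 4 | $A$ | $n+q_{p+1}$ | $S$; the part of $B$ left in phase 2 |

*The buffers vanish on the contested pool at the start of the round. The leader's entries there are positive, and the lowest ones are left.*

**Lemma 2** (Selection under noise)**.** *Let $\xi_j^\pm$, $1\le j\le h$, be independent and uniform on $[-1,1]$. Give item $(j,\pm)$ the score $\xi_j^\pm\pm\theta$. Let $q$ be an integer with $|q|/h+|\theta|\le1$, and leave the $h+q$ items of lowest score. Let $D$ be the sum of the signs $\pm1$ of the items left, and $W$ the sum of $\pm\xi_j^\pm$ over them. Then:*

1. *$|\mathbb ED+h\theta|\le\sqrt h$ and $|\mathbb EW+q\theta|\le\sqrt h$.*
2. *If $q=0$, then $|\mathbb ED+h\theta|\le1/2$.*
3. *$D-\mathbb ED$ and $W-\mathbb EW$ are sub-Gaussian with variance proxy $2h$.*

**Remark.** The count $D$ provides the measurement, and the sum $W$ provides the feedback. The sharper estimate in part 2 lets the analysis reach step sizes of order $1/d$.

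### 4.2 Escape Time Analysis

**Assumption 1** (Gradient bound)**.** *$\|\nabla f_i(x)\|_\infty\le Ks$ for all $i$ and $x$. In particular, stochastic gradients have norm at most $(K+1)\sigma$.*

**Assumption 2** (Unstable direction)**.** *There are a unit vector $u$ and $\lambda,r>0$ such that $\langle u,\nabla f(x)\rangle=-\lambda\langle u,x\rangle$ whenever $|\langle u,x\rangle|\le r$.*

Assumption 2 is the sense in which the saddle is locally quadratic. Inside this slab the Hessian has the eigenvalue $-\lambda$. Define

$$
T_{\rm esc}=\min\{t:|\langle u,x^t\rangle|>r\},\qquad \Lambda_\ell=\frac{ad}{(1+a)^{2\ell}},\qquad \mathcal L=1+\ln\Big(1+\frac r{\eta s}\Big).
$$

The set of uncompressed rounds is fixed in advance, and a *burst* is a maximal run of them. In Theorem 1, the case $\ell=0$ is the algorithm with no bursts.

**Theorem 1** (Lower bound)**.** *Let $N$ be a multiple of four and $\delta\in(0,1/2]$. There are $c,C>0$, depending only on $N$ and $\delta$, with the following property. For $\lambda,\sigma>0$, $d\ge C$ and $\delta d\le k\le(1-\delta)d$, the instance (3) satisfies Assumptions 1 and 2 with $K\le C$ and $c\sigma/\lambda\le r\le C\sigma/\lambda$.*

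*Let $0<a\le c$ and $|\langle u,x^0\rangle|\le c\eta\sigma$. Suppose each burst consists of whole periods, lasts at most $\ell$ rounds, and immediately follows at least $\ell+C/a$ compressed rounds. Then, for every $T\ge1$,*

$$
\mathbb P(T_{\rm esc}\le T)\le\mathbb P\Big(\max_{t\le T}|\langle u,x^t\rangle|>\eta\sigma\Big)\le CT\exp(-c\Lambda_\ell). \tag{6}
$$

**Theorem 2** (Matching upper bound)**.** *Consider any instance satisfying Assumptions 1 and 2, with $N\ge1$ and $k\ge\delta d$. There is $C$, depending only on $N,\delta,K$, such that the following holds for $0<a\le1/C$. If the $\ell\ge0$ rounds starting at $t_0$ are uncompressed, then*

$$
\mathbb P\big(T_{\rm esc}\le t_0+\ell+C\mathcal L/a\;\big|\;\mathcal F_{t_0}\big)\ge e^{-2}\exp(-C\Lambda_\ell). \tag{7}
$$

Take $\ell=0$ and apply (7) to consecutive windows. Together with (6), and after adjusting constants, this gives

$$
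c\,e^{c\eta\lambda d}\le\mathbb ET_{\rm esc}\le\frac{C\mathcal L}{\eta\lambda}\,e^{C\eta\lambda d}. \tag{8}
$$

The left inequality holds in the setting of Theorem 1, and the right one for every instance covered by Theorem 2. In particular, a guarantee of escape in time polynomial in $d$ requires $\eta\lambda=O(\log d/d)$.

**Remark.** The trap does not come from a failure of contraction. The current noise of the non-leaders is independent of the mask, so
$$\mathbb E[\|\Pi_t\bar g^t\|^2\mid\mathcal F_t]\ge \frac{k(N-1)s^2}{3N^2}.$$
The buffer bound (13) below gives $\|\bar g^t\|^2=O(ds^2)$. Hence
$$\mathbb E[\|\bar g^t-\Pi_t\bar g^t\|^2\mid\mathcal F_t]\le\gamma\,\mathbb E[\|\bar g^t\|^2\mid\mathcal F_t]$$
for some $\gamma<1$ independent of $d$. The trap is also consistent with first-order guarantees, since the trapped iterates have gradient norm at most $\eta\lambda\sigma$.

**Remark.** The Hessian in (3) has rank one on the slab, and only the unstable coordinate is confined. Outside the support of $u$, the proofs use only $|\partial_jf|\le s$. One may therefore add any function of those coordinates that obeys this bound, for example to make the Hessian at the origin indefinite.

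### 4.3 Cost of Relaxing the Compression

Suppose $ad\ge1$, and set

$$
\ell^*=\frac{\ln(\eta\lambda d)}{2\ln(1+\eta\lambda)},\qquad\text{so that}\qquad\Lambda_\ell=(1+a)^{2(\ell^*-\ell)}.
$$

Substituting in (6) and (7) gives the following.

**Corollary 1** (Sharp burst length)**.** *In the setting of Theorem 2, a burst of length $\ell\ge\ell^*+C/a$ gives escape by $C\mathcal L/a$ rounds after its end with probability at least $1/10$. In the setting of Theorem 1, bursts of length at most $\ell=(1-\varepsilon)\ell^*$, where $0<\varepsilon\le1$, give $\mathbb P(T_{\rm esc}\le T)\le CT\exp(-c(\eta\lambda d)^\varepsilon)$.*

**Remark.** Every burst empties all buffers, so resetting the error is not enough. For fixed $\varepsilon<1$ and $ad\to\infty$, the second statement allows almost half of all rounds to be uncompressed.

## 5 Comparison with Other Masks

The trap requires a mask that depends on the noise.

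**Theorem 3** (Masks independent of the noise)**.** *Run (1) on the instance (3), with $0<a\le1$ and masks chosen independently of the noise. Suppose every coordinate is selected at least once in any $\omega$ consecutive rounds. From any fixed $x^0$, and for any $\beta\in(0,1)$, with probability at least $1-\beta$,*

$$
T_{\rm esc}\le C\Big(\omega+\frac1a\Big)\ln\frac{2d}{a\beta},
$$

*where $C$ depends only on $N$ and $\delta$.*

This covers uncompressed SGD ($\omega=1$) and round-robin masks ($\omega=\lceil d/k\rceil$). Round-robin masks are also shared by all clients, and they require no index transmission.

**Corollary 2** (Step size of order $1/\sqrt T$)**.** *Fix $N,\delta,\lambda,\sigma$ as in Theorem 1, and fix $c_1>0$. Run the instance (3) from $x^0=0$, with no bursts and $\eta=c_1/\sqrt T$. There are constants $c,C>0$ such that, as $d\to\infty$:*

1. *With the rotating top-$k$ mask, $\mathbb P(T_{\rm esc}\le T)\to0$ if $C\le T\le cd^2/\ln^2d$.*
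2. *With the same mask, $\mathbb P(T_{\rm esc}\le T)\to1$ if $T\ge Cd^2/\ln^2d$.*
3. *With a round-robin mask, $\mathbb P(T_{\rm esc}\le T)\to1$ if $T\ge C\ln^2d$.*

## 6 Conclusion

The first-order guarantee for shared-mask error feedback cannot be upgraded, under the same assumptions, to a dimension-free guarantee of leaving strict saddles. For the rotating top-$k$ mask in our setting, the worst-case escape exponent has order $\eta\lambda d$. Each round of an uncompressed burst divides it by $(1+\eta\lambda)^2$.

These are worst-case results with very large constants, and they do not identify the cause of the plateaus observed by Hu *et al.* The lower bound uses designed heterogeneity, a fixed rotation and uniform noise. We have not treated lossy quantization, momentum, random leaders, or bursts at an intermediate compression ratio.

## References

[Avdiukhin and Yaroslavtsev, 2021] D. Avdiukhin and G. Yaroslavtsev. Escaping saddle points with compressed SGD. *NeurIPS*, 2021. arXiv:2105.10090.

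[Chen *et al.*, 2020] C.-Y. Chen, J. Ni, S. Lu, et al. ScaleCom: Scalable sparsified gradient compression for communication-efficient distributed training. *NeurIPS*, 2020.

[Chen *et al.*, 2023] S. Chen, Z. Li, and Y. Chi. Escaping saddle points in heterogeneous federated learning via distributed SGD with communication compression. arXiv:2310.19059, 2023.

[Du *et al.*, 2017] S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.

[Ge *et al.*, 2015] R. Ge, F. Huang, C. Jin, and Y. Yuan. Escaping from saddle points: Online stochastic gradient for tensor decomposition. *COLT*, 2015.

[Hu *et al.*, 2024] S. Hu, L. Jiang, and B. He. Practical hybrid gradient compression for federated learning systems. *IJCAI*, 2024.

[Huang *et al.*, 2022] X. Huang, Y. Chen, W. Yin, and K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.

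[Insperger, 2006] T. Insperger. Act-and-wait concept for continuous-time control systems with feedback delay. *IEEE Transactions on Control Systems Technology*, 14(5), 2006.

[Jin *et al.*, 2021] C. Jin, P. Netrapalli, R. Ge, S. Kakade, and M. Jordan. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. *Journal of the ACM*, 68(2), 2021.

[Karimireddy *et al.*, 2019] S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

[Li and Hu, 2026] S. Li and J. Hu. Stochastic subgradient descent at sharply repulsive points: A bounded noise counterexample and Gaussian noise avoidance. arXiv:2610.07777, 2026.

[Lovász and Vempala, 2007] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3), 2007.

[McDiarmid, 1989] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

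[Stich *et al.*, 2018] S. Stich, J.-B. Cordonnier, and M. Jaggi. Sparsified SGD with memory. *NeurIPS*, 2018.

[Tyurin, 2025] A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836, 2025.

[Ziyin *et al.*, 2022] L. Ziyin, B. Li, J. Simon, and M. Ueda. SGD can converge to local maxima. *ICLR*, 2022.

## A Proofs of the Lemmas

In all appendices, gradients, noise and buffers are measured in units of $s$. Noise entries are then uniform on $[-1,1]$. For the instance (3), $\partial_jf(x^t)=-ay_tu_j$ inside the slab.

### A.1 Proof of Lemma 1

The *age* of a coordinate is the number of rounds since its last selection, or since the start, counting the current round. The leader's entry on that coordinate is a sum of this many stochastic gradient entries.

Let $H=4\lceil3/\delta\rceil$, so that $\tau=450H$. We argue by induction on the round, proving also that all ages are at most $3H$.

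Define the *priority* of a coordinate as its age times the absolute coefficient of $\tau$ in the leader's column of Table 2. The rest of the table entry, the partial derivative of $f$ and the noise together contribute at most $12$ per round. The magnitude of the leader's entry is therefore within $36H=0.08\tau$ of $\tau$ times the priority.

In phases 1, 2 and 4, we check below that the contested pool has age and priority $1$. Every other coordinate has priority at most $4/5$ or at least $6/5$, and we call the latter *forced*. The mask therefore takes the forced coordinates first and fills its remaining places from the contested pool. Pools not mentioned have priority zero.

*Phase 1.* The pool $S$ has age 1. The pools $B$, $P_1$ and $F$ are forced.

If $p\ge1$, then $Q$ has age at least 3 and is forced. There are $k-m$ forced coordinates, so $m$ coordinates of $S$ are left. Of these, $m/2+D_p/2$ lie in $S^+$.

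If $p=0$, then $Q$ has priority $2/3$. Now $m-2n$ coordinates of $S$ are left, of which $m/2-n+D_0/2$ lie in $S^+$.

*Phase 2.* The pool $B$ has age 1. The pools $S^-$, $P_2$ and $F$ are forced and have total size $k-m/2-2n$. The part of $S^+$ just left has priority $4/3$, and the rest of $S^+$ has priority $2/3$.

If $p\ge1$, the $n+q_p$ coordinates of $A$ left in the previous phase 4 have age 3 and priority $6/5$. The rest of $A$ has priority $4/5$, and $Q$ has priority $2/3$. If $p=0$, all of $A$ has priority $4/5$, and the $2n$ coordinates of $Q$ have priority $4/3$.

In both cases $k-n+q_{p+1}$ coordinates are forced. Hence $n-q_{p+1}$ coordinates of $B$ are selected and $n+q_{p+1}$ are left.

*Phase 3.* The pools $A$, $P_1$ and $P_2$ are forced and take $3m/2$ places. Coordinates of $S\cup B\cup Q$ have age at most 2 and no linear term, so their magnitudes are at most 4. On $F\cup I$, each magnitude lies between 8 and 12 times the age. Since $3m\le\min(k,d-k)$,

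$$
|F\cup I|=d-\tfrac72m-4n\ \ge\ k-\tfrac32m\ \ge\ k/2.
$$

So all the remaining $k-3m/2$ places go to $F\cup I$.

*Phase 4.* The pool $A$ has age 1. The pools $S$ and $F$ are forced. The part of $B$ left in phase 2 has priority $6/5$, and the rest has priority $4/5$. Again $k-n+q_{p+1}$ coordinates are forced, so $n+q_{p+1}$ coordinates of $A$ are left.

*Ages.* Outside $I$, the description above gives ages at most 4. Suppose that $j\in I$ reaches age $3H+1$. The $H$ rounds in which its age was $2H+1,\dots,3H$ include $H/4$ rounds of phase 3. Each of these selects at least $k/2$ coordinates of $F\cup I$ with magnitude at least $8(2H+1)$, and hence with age above $H$. These sets are disjoint, because a repeated coordinate would have age below $H$. But $(H/4)(k/2)>d$, a contradiction. ∎

### A.2 Proof of Lemma 2

*Part 1.* Let $D'$ and $W'$ be the corresponding sums over the items with score below $q/h$. An item of sign $\pm$ is in this set with probability $(1+q/h\mp\theta)/2$. Also $\mathbb E[\xi\,1\{\xi<x\}]=(x^2-1)/4$ for $|x|\le1$. Hence $\mathbb ED'=-h\theta$ and $\mathbb EW'=-q\theta$.

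The size of this set has mean $h+q$ and variance at most $h/2$. This set and the set of items left are nested, so they differ by at most $\sqrt h$ items in expectation. Each item contributes at most 1 in absolute value to either sum.

*Part 2.* By symmetry, assume $\theta\ge0$. Let $n_\pm$ count the items of sign $\pm$ with score in $[-1+\theta,1-\theta]$, and let $n_0=n_++n_-$. The counts $n_\pm$ are independent $\mathrm{Bin}(h,1-\theta)$ variables.

The other plus items lie above this interval, and the other minus items lie below it. Given which items lie inside, their scores are independent and identically distributed. The items left are thus the $h-n_-$ items below the interval and a uniformly random set of $n_-$ items inside it. Therefore

$$
\mathbb E[D\mid n_+,n_-]=-(h-n_-)+n_-\frac{n_+-n_-}{n_0}=-h+\frac{n_0}2-\frac{(n_+-n_-)^2}{2n_0},
$$

where the fractions are zero if $n_0=0$. Given $n_0$, the count $n_+$ is hypergeometric with mean $n_0/2$ and variance at most $n_0/4$. The last fraction thus has expectation in $[0,1/2]$. Finally, $\mathbb En_0/2=h(1-\theta)$.

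*Part 3.* Changing one variable either preserves the set of items left or exchanges that item with one other. In both cases $D$ and $W$ change by at most 2. The bounded differences inequality [McDiarmid, 1989] gives the variance proxy $\frac14\cdot2h\cdot2^2=2h$. ∎

## B Proof of the Lower Bound

### B.1 A Stretch of Compressed Rounds

**Proposition 1** (The saddle attracts)**.** *There are $K_0\ge1$ and $c_0,c,C>0$, depending only on $N$, with $2K_0c_0\le1/200$, such that the following holds. Run the instance (3) with no bursts. Suppose $a\le c_0$, $|y_0|\le c_0\sqrt n$ and $a^{-1/2}\le\rho\le c_0\sqrt n$. Put $R_t=e^{-at}|y_0|+\rho$. With probability at least $1-CT\exp(-ca\rho^2)$,*

$$
\max(|y_t|,|z_t|)\le K_0R_t\qquad\text{for all }t\le T.
$$

*Proof.* We choose $K_0$ at the end, and then take $c_0=1/(16\sqrt{40}\,NK_0)$. This ensures

$$
aK_0\le\frac1{12},\qquad K_0R_t\le2K_0c_0\sqrt n=\frac{wn}{8N}\le\frac{\sqrt n}{200}. \tag{9}
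$$

Constants hidden by $O(\cdot)$ depend only on $N$, and not on $K_0$.

Put $v_p=wq_p/(2N)$. Let $T^*$ be the first time $t$ at which $\max(|y_t|,|z_t|)>K_0R_t$, or at which some $q_p$ determined before round $t$ has $|q_p|>n/4$. This is a stopping time for $(\mathcal F_t)$.

In every round $t<T^*$, Lemma 1 applies. The iterate lies in the slab by (9), since $r/(\eta s)=\sqrt{40n}/(24a)$. Conditionally on $\mathcal F_t$, Lemma 2 then describes the leader's noise on the contested pool, with these parameters:

| Pool | $h$ | $q$ | $\theta$ |
|---|---|---|---|
| $S$ | $m$ | $0$, or $-2n$ if $p=0$ | $-a\alpha y_t$ |
| $B$ | $n$ | $q_{p+1}$ | $\frac12-3awy_t$ |
| $A$ | $n$ | $q_{p+1}$ | $\frac12-awy_t$ |

Its hypothesis holds because $|q|/h\le1/4$, and because $\|\nabla f\|_\infty\le1/4$ gives $|\theta|\le3/4$.

For $t<T^*$, define $\varepsilon_t=(-\nu_t,\zeta_t)^\top$. Here $\zeta_t=\frac w{4N}(D_p-\mathbb E[D_p\mid\mathcal F_t])$ if $t=4p$, and $\zeta_t=0$ otherwise. Set $\varepsilon_t=0$ for $t\ge T^*$. Both components are martingale differences that are conditionally sub-Gaussian with variance proxy $O(1)$.

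By (2) and Lemma 2, for $4p<T^*$,

$$
v_{p+1}=v_p+24ay_{4p}+\zeta_{4p}+\beta_p. \tag{10}
$$

Part 1 of that lemma gives $\beta_0=O(1)$. For $p\ge1$, part 2 gives $|\beta_p|\le w\le1/\rho\le a\rho$.

*Step 1: a good event.* For $t<T^*$, let $U_t$ be the set of coordinates of $S\cup A\cup B$ left in round $t$. Let $U_t'\subseteq U_t$ consist of those that the table of Lemma 1 prescribes to be left again in round $t+1$. The set $U_t$ is disjoint from the next contested pool. Hence both sets are determined by $\mathcal F_t$ and the leader's round-$t$ noise on the current contested pool.

We require the following, with (a)–(c) imposed for all $t<\min(T,T^*)$.

(a) For $U\in\{U_t,U_t'\}$, we have $\big|\frac1N\sum_{j\in U}\sum_i'u_j\xi_{i,j}^t\big|\le\rho$. The prime omits the leader when $j$ is contested.

(b) If round $t$ has a contested pool, its sum $W$ satisfies $|W-\mathbb E[W\mid\mathcal F_t]|\le\rho\sqrt n$.

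(c) $\|\varepsilon_t\|\le\rho$.

(d) For all $p\le T/4$, we have $\big\|\sum_{t<4p}(\mathrm{Id}+a\Gamma)^{p-1-\lfloor t/4\rfloor}\varepsilon_t\big\|\le\rho$.

For (a), condition on the variables that determine $U$ and apply Hoeffding's inequality to the remaining noise. For (b) and (c), use the sub-Gaussian bounds. Each of these requirements fails with probability $O(e^{-c\rho^2})$.

The matrix $\Gamma$ is diagonalizable with eigenvalues $-8$ and $-12$, and $a\le1/12$. Thus $\|(\mathrm{Id}+a\Gamma)^j\|=O(e^{-8aj})$. Each coordinate in (d) is then a sum of two martingale sums with variance proxy $O(1/a)$. A union bound shows that all requirements hold with probability at least $1-CTe^{-ca\rho^2}$.

Assume that they hold, and suppose for a contradiction that $T^*\le T$. We use three facts below: $\rho\ge1$; $a|y_t|\le R_t$ for $t<T^*$; and $R_t$ changes by a bounded factor over eight rounds.

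*Step 2: the buffers.* Let $t\le T^*$ lie in period $p$. By Lemma 1, no coordinate of $S\cup A\cup B$ is left three times in a row. So $y_t-z_t=\langle u,\bar e^t\rangle$ has contributions only from round $t-1$ on $U_{t-1}$ and from round $t-2$ on $U'_{t-2}$. Terms with negative time indices are absent.

The linear terms cancel in the average. The gradients of $f$ contribute at most $a(|y_{t-1}|+|y_{t-2}|)=O(R_t)$. The noise covered by (a) contributes at most $2\rho$.

What remains is the leader's noise on the left part of a contested pool. By (b) and Lemma 2, $W=-q\theta+O(\rho\sqrt n)$. There are three cases.

- The term from $S$ is present only in phase 2. It equals $\alpha W/N=O(R_t)$, since $\alpha^2|q|\le1$.
- The term from $A$ is present in phases 1 and 2 when $p\ge1$. It equals $wW/N=-2\theta v_p+O(\rho)=-v_p+O(R_t)$, since $w|v_p|\le1$. For $p=0$ it is absent, and $v_0=0$.
- The term from $B$ is present in phases 3 and 4. In the same way, it equals $3wW/N=-3v_{p+1}+O(R_t)$.

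By (4), (10) and (c), we have $z_t=z_{4p}+O(R_t)$. If $t>4p$, we also have $v_{p+1}=v_p+O(R_t)$. Consequently

$$
y_t=\begin{cases}z_{4p}-v_p+O(R_t)&\text{in phases 1 and 2},\\ z_{4p}-3v_p+O(R_t)&\text{in phases 3 and 4}.\end{cases} \tag{11}
$$

*Step 3: stability.* Let $X_p=(z_{4p},v_p)^\top$, so that $X_0=(y_0,0)^\top$. Insert (11) in (4) and (10). Whenever $4p+4\le T^*$,

$$
X_{p+1}=(\mathrm{Id}+a\Gamma)X_p+\sum_{t=4p}^{4p+3}\varepsilon_t+O(aR_{4p})+O(1)\cdot1\{p=0\}. \tag{12}
$$

Unrolling (12) and using (d) gives, for $4p\le T^*$,

$$
\|X_p\|=O\Big(e^{-8ap}|y_0|+\rho+\sum_{j<p}ae^{-8a(p-1-j)}\big(e^{-4aj}|y_0|+\rho\big)\Big)=O(R_{4p}).
$$

Now take $t=T^*$, lying in period $p$. By Step 2, each of $|y_t|$, $|z_t|$ and $|v_p|$ is at most $C_1R_t$, and so is $|v_{p+1}|$ if $t>4p$. The constant $C_1$ does not depend on $K_0$.

Choose $K_0=\max(C_1,1)$. By (9), the most recent counter value satisfies $|q|=2N|v|/w\le n/4$. Earlier values satisfy this by the minimality of $T^*$. Neither stopping condition holds at $T^*$, a contradiction. ∎

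### B.2 Proof of Theorem 1

The assumptions and the bounds on $K$ and $r$ follow from Table 2, (3) and $n=\Theta(d)$. The first inequality in (6) holds because $\eta\sigma=a\sigma/\lambda\le r$.

Set
$$\rho=\frac{c_0\sqrt n}{3K_0(1+a)^{\ell}},$$
so that $a\rho^2=\Theta(\Lambda_\ell)$. If $a\rho^2<1$, then (6) is trivial for large $C$. Otherwise, we show inductively that each stretch of compressed rounds starts in phase 1, with empty buffers and $|y|\le c_0\sqrt n$. This holds at time zero when $c$ is small enough.

Apply Proposition 1 to such a stretch, conditionally on the past. Outside its failure event, $|y_t|\le\sqrt n/200$ throughout the stretch.

Suppose a burst follows at time $t_0$. The stretch has then lasted at least $\ell+C/a$ rounds. For $C\ge\ln(3K_0)$, the decaying term of $R_t$ is at most $\rho$ by that time. Hence $|y_{t_0}|,|z_{t_0}|\le2K_0\rho$.

The buffers vanish after each round of the burst. After $j\ge1$ such rounds, provided the earlier iterates lie in the slab, (4) gives

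$$
y_{t_0+j}=z_{t_0+j}=(1+a)^{j-1}(z_{t_0}+ay_{t_0})-(1+a)^j\sum_{i<j}(1+a)^{-i-1}\nu_{t_0+i}.
$$

The last sum has variance proxy $O(1/a)$. Its absolute value is at most $\rho$ except with probability $2e^{-ca\rho^2}$. Induction on $j\le\ell$ gives
$$|y_{t_0+j}|\le3K_0\rho(1+a)^\ell=c_0\sqrt n.$$
So the iterates remain in the slab, and the next stretch starts as required.

The failure probabilities up to time $T$ sum to at most $CTe^{-ca\rho^2}$. Outside these events $|y_t|\le\sqrt d$, which means $|\langle u,x^t\rangle|\le\eta\sigma$. ∎

## C Proofs of the Upper Bounds

We use three standard facts [Lovász and Vempala, 2007, Section 5]. A nonzero linear combination $X$ of independent variables with log-concave densities has a log-concave density. Such an $X$ satisfies $\mathbb P(X\ge\mathbb EX)\ge1/e$. Its density is at most $(\operatorname{Var}X)^{-1/2}$.

### C.1 Proof of Theorem 2

*Buffers.* Each stochastic gradient has entries at most $K+1$ in absolute value. Masking never increases the Euclidean norm of a buffer. When the client leads, masking multiplies that norm by at most $\sqrt{1-\delta}\le1-\delta/2$.

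The leader's vector therefore has norm at most $2N(K+1)\sqrt d/\delta$. Each entry it leaves has magnitude at most this norm divided by $\sqrt k$. Adding the gradients received before its next turn gives

$$
\|e_i^t\|_\infty\le K_1:=3N(K+1)\delta^{-3/2}\qquad\text{for all }i,t. \tag{13}
$$

Put $M=K_1\|u\|_1\ge1$. Then $|y_t-z_t|\le M$.

*A sufficient event.* Condition on $\mathcal F_{t_0+1}$, and relabel time $t_0+1$ as zero. Then $y_t=z_t$ for $0\le t<\ell$. We treat $z_0\ge0$; otherwise replace $u$ by $-u$. Let

$$
t_1=\ell+\lceil2\mathcal L/a\rceil,\qquad Z=-\sum_{t<t_1}(1+a)^{-t-1}\nu_t.
$$

If there is no escape before $t_1$, then (4) gives

$$
(1+a)^{-t_1}z_{t_1}=z_0+Z+\sum_{t<t_1}a(1+a)^{-t-1}(y_t-z_t)\ge Z-M(1+a)^{-\ell}.
$$

On the event $\mathcal E=\{Z\ge3M(1+a)^{-\ell}\}$, it follows that

$$
y_{t_1}\ge2M(1+a)^{t_1-\ell}-M\ge e^{\mathcal L}>\frac r{\eta s}.
$$

So $\mathcal E$ implies escape by time $t_1$.

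*Its probability.* Let $\theta=18aK_1(1+a)^{-\ell}$, which is at most 1 for $a\le1/C$. Define a law $\mathbb P'$ by changing the noise in the first $\lceil1/a\rceil$ rounds. Each entry $\xi_{i,j}^t$ of those rounds independently has density $(1-\theta\operatorname{sign}(u_j)\xi)/2$ on $[-1,1]$.

In those rounds $\mathbb E'[-\nu_t]=\theta\|u\|_1/3$. Since $(1+a)^{1/a}\ge2$,

$$
\mathbb E'Z\ge\frac{\theta\|u\|_1}{6a}=3M(1+a)^{-\ell}.
$$

The new densities are log-concave, so $\mathbb P'(\mathcal E)\ge1/e$. By the Cauchy–Schwarz inequality,

$$
e^{-2}\le\mathbb P(\mathcal E)\,\mathbb E\Big[\Big(\frac{d\mathbb P'}{d\mathbb P}\Big)^2\Big]\le\mathbb P(\mathcal E)\Big(1+\frac{\theta^2}3\Big)^{Nd\lceil1/a\rceil}\le\mathbb P(\mathcal E)\exp\big(216NK_1^2\Lambda_\ell\big).
$$

This proves (7). ∎

### C.2 Proof of Theorem 3

Condition on the masks. Replace $f$ by $-\frac\lambda2\langle u,x\rangle^2$ on all of $\mathbb R^d$, which does not change the process up to $T_{\rm esc}$.

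Let $\chi_j(t',t)$ indicate that coordinate $j$ is selected in one of the rounds $t',\dots,t-1$. The linear terms cancel in (1), so

$$
y_t=y_0+\sum_{t'<t}\sum_j\chi_j(t',t)\big(au_j^2y_{t'}-u_j\bar\xi_j^{t'}\big).
$$

Thus $y_t$ is an affine function of the noise. For each fixed $j$, the coefficient of $\xi_{i,j}^0$ is $-u_jY_t/N$, where

$$
Y_t=\chi_j(0,t)+a\sum_{t'<t}\Big(\sum_{j'}\chi_{j'}(t',t)u_{j'}^2\Big)Y_{t'}.
$$

All terms are nonnegative, and the inner sum equals 1 when $t'\le t-\omega$. Hence $Y_t\ge1+a\sum_{t'\le t-\omega}Y_{t'}$ for $t\ge\omega$.

Put $\Delta=\omega+\lceil2/a\rceil$. Induction on $l$ gives $Y_t\ge2^l$ for $t\ge\omega+l\Delta$, because at the next stage the sum contains at least $2/a$ terms of size at least $2^l$.

At time $t=\omega+l\Delta$ we therefore have $\operatorname{Var}y_t\ge4^l/(3N)$. The density bound gives

$$
\mathbb P(T_{\rm esc}>t)\le\mathbb P\Big(|y_t|\le\frac r{\eta s}\Big)\le\frac{2r}{\eta s}\sqrt{3N}\,2^{-l}.
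$$

Since $r/(\eta s)=O(\sqrt d/a)$, a choice $l=O(\ln(2d/(a\beta)))$ makes this at most $\beta$. ∎

### C.3 Proof of Corollary 2

Here $\Lambda_0=c_1\lambda d/\sqrt T$, and the requirement $T\ge C$ makes $a$ small enough.

For part 1, a sufficiently small $c$ makes the right side of (6) at most $CTd^{-3}$, which tends to zero.

For part 2, divide the $T$ rounds into windows of length $O(\mathcal L/a)=O(\sqrt T\ln T)$. For large $C$ and $d$, Theorem 2 gives each window a conditional escape probability of at least $e^{-2}d^{-1/4}\ge e^{-2}T^{-1/4}$. There are $\Omega(\sqrt T/\ln T)$ windows, so the probability of no escape tends to zero.

Part 3 follows from Theorem 3 with $\omega=\lceil1/\delta\rceil$ and $\beta=1/d$. ∎
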